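\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\crit}{\mathcal{C}^{\mathrm{crit}}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\image}{image}

\title{A Short Proof of the First- and Second-Order Optimality Conditions for Manifold-Valued Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
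\maketitle

\begin{abstract}
Bergmann, Herzog, Ortiz L\'opez and Schiela established first- and second-order optimality conditions for problems in which a map between manifolds must take its values in a submanifold with corners.
We give a short, self-contained proof of their results.
A single penalized minimization, centered on a critical ray, produces both a Lagrange multiplier and the second-order inequality along that ray.
The invariance of the Hessian of the Lagrangian follows by applying this inequality twice.
No implicit function theorem, separation theorem or polyhedral geometry is needed.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 90C30, 90C46, 49Q99

\section{Introduction}

Optimality conditions for constrained problems are usually obtained in two stages.
One first shows that the linearized constraints describe the feasible set well, and then passes to multipliers by duality.
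We bypass both stages for the problem
\begin{equation}\label{eq:P}
\begin{aligned}
\text{Minimize}\quad & f(p), \quad\text{where } p\in\cM,\\
\text{subject to}\quad & g(p)\in\cK .
\end{aligned}
\end{equation}
Here $g\colon\cM\to\cN$ is a map between finite-dimensional manifolds, and $\cK\subset\cN$ is a submanifold with corners.
Nonlinear programming is the case $\cM=\R^m$, $\cN=\R^n$, $\cK=\R_-^k\times\{0\}^{n-k}$.

Problem \eqref{eq:P} was introduced by Bergmann, Herzog, Ortiz L\'opez and Schiela \cite{BHOS}, following the treatment of equality constraints in \cite{SO}.
Their main results \cite[\S4 and \S8]{BHOS} are these.
\begin{enumerate}
\item[(i)] At a local minimizer satisfying the Zowe--Kurcyusz--Robinson constraint qualification (ZKRCQ), the Lagrange multipliers form a non-empty compact set. It is a single point under the linear independence constraint qualification (LICQ).
\item[(ii)] On the critical cone, the Hessian of the Lagrangian is the same for all retractions and all adapted linearizing maps.
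\item[(iii)] At a local minimizer satisfying LICQ, this Hessian is non-negative on the critical cone.
\item[(iv)] A Karush--Kuhn--Tucker (KKT) point at which it is positive on all non-zero critical directions is a strict local minimizer.
\end{enumerate}
In \cite{BHOS}, statement (i) is derived from two applications of the theory of Zowe and Kurcyusz \cite{ZK}.
Statement (ii) rests on a recursive topological argument about the action of diffeomorphisms on the faces of a polyhedral cone.
Statements (iii) and (iv) are then imported from \cite[Thms.~12.5 and 12.6]{NW}.

Other proofs are known for the individual parts.
The shortest route to (i) that we know is penalization \cite{McS,BP}, carried out for conic constraints by Haeser and dos Santos \cite{HS}.
Their proof uses Moreau's decomposition, the derivative of the squared distance to a cone, a convergence argument for the penalized minimizers, and a boundedness argument for the multiplier estimates.
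In its usual form, penalization does not reach (iii), because it controls the Hessian only on the common kernel of the derivatives of the active constraints \cite[Ch.~3]{Ber}.
The whole critical cone is treated by a separate argument.
One either constructs feasible arcs with the implicit function or constant rank theorem \cite{NW,AHRS}, or combines metric regularity, second-order tangent sets and duality \cite{BS,GYZ}.
Statement (ii) can also be extracted from the second-order calculus of cone-reducible sets; see \cite[\S3.4.4]{BS} and \cite[\S6]{MMS}.

We deduce (i), (ii) and (iii) from one lemma, whose proof needs only compactness and Taylor's formula.
Its penalty term is the unsquared norm of a shifted residual, which makes the multiplier estimates unit vectors.
This first-order device is Mordukhovich's method of metric approximations, see the proof of \cite[Thm.~2.8]{Mor}; Clarke \cite{Cla} uses a similar shift.
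Our contribution is to center the penalty at the point $tv$ of a critical ray, with shift $t^3$ and weight $1/t$.
The \emph{first-order} conditions of the penalized problem then contain the \emph{second-order} inequality in the direction $v$, and (ii) becomes a corollary.
We have not seen this argument elsewhere, although working near a critical ray is a familiar idea in directional variational analysis \cite{Gfr}.

The proof gives (iii) under ZKRCQ alone, with a multiplier that depends on the direction.
In vector spaces this form of the condition is classical \cite{LMO,Iof,BT}.
For (iv) we include the standard argument, which is already short.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:lemma} contains the lemma.
We prove (i) in Section~\ref{sec:first}, define the Hessian in Section~\ref{sec:lagrangian}, and prove (ii)--(iv) in Section~\ref{sec:second}.

All vector spaces are finite-dimensional.
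Linear functionals act by juxtaposition, and $K^\circ=\{\mu : \mu\,u\le0 \text{ for all } u\in K\}$ is the polar of a cone $K$.
Tangent spaces carry arbitrary auxiliary inner products $\langle\cdot,\cdot\rangle$ with norms $|\cdot|$, on which none of the statements depend.

\section{Manifold-Valued Constraints and Their Pull-Backs}\label{sec:setting}

\begin{assumption}
Throughout, $\cM$ and $\cN$ are $C^2$-manifolds, the maps $f\colon\cM\to\R$ and $g\colon\cM\to\cN$ are $C^2$, and $\cK\subset\cN$ is a submanifold with corners.
We fix a feasible point $p_*$ of \eqref{eq:P} and put $q_*=g(p_*)$.
\end{assumption}

By the definition of a submanifold with corners \cite[\S2]{BHOS}, there is a chart $(\cU,\psi)$ of $\cN$ with
\[
\psi(q_*)=0,\qquad \psi(\cK\cap\cU)=P\cap\psi(\cU),
\]
where $P=\{y : Ay\le0,\ Wy=0\}$ for certain linear maps $A$ and $W$.
We shall only use that $P$ is a closed convex cone.
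The \emph{cone of inner tangent vectors} is
\[
K:=\psi'(q_*)^{-1}P\subset T_{q_*}\cN .
\]
It does not depend on $\psi$, being the set of initial velocities of differentiable curves $\gamma\colon[0,\delta)\to\cK$ that start at $q_*$.
Indeed, such a curve satisfies $\psi(\gamma(t))/t\in P$ for small $t>0$, and $\psi^{-1}(ty)$ is such a curve for each $y\in P$.

The two constraint qualifications of \cite[\S3]{BHOS} are
\begin{align}
\image g'(p_*)-K&=T_{q_*}\cN, \tag{ZKRCQ}\label{eq:ZKRCQ}\\
\image g'(p_*)-\bigl(K\cap(-K)\bigr)&=T_{q_*}\cN. \tag{LICQ}\label{eq:LICQ}
\end{align}
The second implies the first.
The subspace $K\cap(-K)$ corresponds to $\{y : Ay=0,\ Wy=0\}$ in the chart.

\begin{definition}[{cf.\ \cite[\S5]{BHOS}}]
A \emph{retraction} is a $C^2$-map $R$ from a neighborhood of $0\in T_{p_*}\cM$ to $\cM$ with $R(0)=p_*$ and $R'(0)=\id$.
An \emph{adapted linearizing map} is a $C^2$-map $S$ from an open neighborhood $\cU$ of $q_*$ to $T_{q_*}\cN$ with $S(q_*)=0$, $S'(q_*)=\id$ and
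\begin{equation}\label{eq:adapted}
q\in\cK\iff S(q)\in K\qquad\text{for all } q\in\cU .
\end{equation}
\end{definition}

In \cite{BHOS}, adaptedness is written as $S(\cU\cap\cK)=S(\cU)\cap K$, and $\cU$ is then taken so small that $S$ is injective.
For injective $S$ the two conditions are the same; see also Remark~\ref{rem:injective}.

Both kinds of maps exist.
We may take $S=\psi'(q_*)^{-1}\circ\psi$, and $R=\varphi^{-1}\circ\varphi'(p_*)$ for any chart $\varphi$ of $\cM$ with $\varphi(p_*)=0$.
For any choice of $R$ and $S$, the \emph{pull-backs} $\ff:=f\circ R$ and $\bg:=S\circ g\circ R$ are $C^2$ near $0$ and satisfy
\begin{equation}\label{eq:pullback}
\bg(0)=0,\qquad \ff'(0)=f'(p_*),\qquad \bg'(0)=g'(p_*).
\end{equation}
For $x$ near $0$, the point $R(x)$ is feasible exactly when $\bg(x)\in K$.
Hence, if $p_*$ is a local minimizer of \eqref{eq:P}, then $0$ is a local minimizer of $\ff$ subject to $\bg(x)\in K$.

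\section{Penalization along a Ray}\label{sec:lemma}

\begin{lemma}\label{lem:main}
Let $X$ and $Y$ be Euclidean spaces and $K\subset Y$ a closed convex cone.
Let $\ff$ and $\bg$ be $C^2$-maps from a neighborhood of $0\in X$ to $\R$ and $Y$, respectively, with $\bg(0)=0$ and $\image\bg'(0)-K=Y$.
Suppose that $0$ is a local minimizer of $\ff$ subject to $\bg(x)\in K$.
Then for every $v\in X$ with $\ff'(0)\,v\le0$ and $\bg'(0)\,v\in K$ there is $\mu\in K^\circ$ such that
\[
\ff'(0)+\mu\,\bg'(0)=0
\qquad\text{and}\qquad
(\ff+\mu\,\bg)''(0)[v,v]\ge0 .
\]
\end{lemma}

\begin{proof}
We may assume $\ff(0)=0$.
In the Euclidean space $\R\times Y$, put
\[
G=(\ff,\bg),\qquad C=(-\infty,0]\times K,\qquad e=(1,0).
\]
Then $G(0)=0$ and $G'(0)\,v\in C$.
On a sufficiently small closed ball $B$ about $0$, minimality says that
\begin{equation}\label{eq:miss}
G(x)+\varepsilon e\notin C\qquad\text{for all } x\in B \text{ and } \varepsilon>0 .
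\end{equation}

\emph{Step 1: the penalized problem.}
For small $t>0$, let $(x_t,c_t)$ minimize
\[
\Phi_t(x,c)=\bigl|G(x)+t^3e-c\bigr|+\frac1{2t}\,|x-tv|^2
\qquad\text{over } B\times C .
\]
A minimizer exists because $B$ is compact, $C$ is closed, and $\Phi_t\to\infty$ uniformly in $x$ as $|c|\to\infty$.
Put $d_t=tv-x_t$.
Comparison with the point $(tv,\,tG'(0)v)\in B\times C$ gives
\begin{equation}\label{eq:estimate}
|d_t|^2\le 2t\,\bigl|G(tv)-tG'(0)v+t^3e\bigr|=O(t^3).
\end{equation}
Thus $d_t/t\to0$ and $x_t\to0$ as $t\searrow0$, and $x_t$ is interior to $B$ for small $t$.

By \eqref{eq:miss}, the residual $r_t=G(x_t)+t^3e-c_t$ is non-zero.
So the norm is differentiable at $r_t$, and its derivative is the unit functional $\lambda_t=\langle r_t,\cdot\rangle/|r_t|$.
Differentiating $\Phi_t$ with respect to $x$, and along the segment from $c_t$ to any $c\in C$, we obtain
\begin{equation}\label{eq:fermat}
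\lambda_t\,G'(x_t)=\langle d_t/t,\cdot\rangle,
\qquad
\lambda_t\,(c_t-c)\ge0\quad\text{for all } c\in C .
\end{equation}

\emph{Step 2: the multiplier.}
Along some sequence $t\searrow0$, the functionals $\lambda_t$ converge to a unit functional $\lambda=(\alpha,\nu)$.
The first relation in \eqref{eq:fermat} gives $\alpha\,\ff'(0)+\nu\,\bg'(0)=0$.
Since $c_t+C\subset C$, the second gives $\lambda\in C^\circ$, that is, $\alpha\ge0$ and $\nu\in K^\circ$.
If $\alpha$ were zero, then $\nu$ would be non-negative on $\image\bg'(0)-K=Y$ and would vanish too.
Hence $\alpha>0$, and $\mu=\nu/\alpha\in K^\circ$ satisfies the asserted equation.

\emph{Step 3: the inequality.}
By Taylor's formula and \eqref{eq:estimate}, we have $G(tv)=G(x_t)+G'(x_t)\,d_t+O(t^3)$.
Substituting $G(x_t)=r_t+c_t-t^3e$ yields
\[
\lambda_t\bigl(G(tv)-tG'(0)v\bigr)
=\lambda_t\,r_t+\lambda_t\bigl(c_t-tG'(0)v\bigr)+\lambda_t\,G'(x_t)\,d_t+O(t^3).
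\]
The first term on the right is $|r_t|$.
By \eqref{eq:fermat}, the second is non-negative and the third is $|d_t|^2/t$.
Dividing by $t^2/2$ and passing to the limit along the same sequence, we find $\lambda\,G''(0)[v,v]\ge0$.
It remains to divide by $\alpha$.
\end{proof}

\section{First-Order Optimality Conditions}\label{sec:first}

The set of \emph{Lagrange multipliers} at $p_*$ is
\[
\Lambda(p_*)=\{\mu\in K^\circ : f'(p_*)+\mu\,g'(p_*)=0\}\subset T^*_{q_*}\cN ,
\]
and $p_*$ is a \emph{KKT point} if this set is non-empty.
The following theorem is statement (i).
It needs only Steps 1 and 2 above, with $v=0$.

\begin{theorem}\label{thm:KKT}
Let $p_*$ be a local minimizer of \eqref{eq:P} that satisfies \eqref{eq:ZKRCQ}.
Then $\Lambda(p_*)$ is non-empty and compact.
Under \eqref{eq:LICQ} it has exactly one element.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:main}, applied to any pull-back with $v=0$, provides an element of $\Lambda(p_*)$ by \eqref{eq:pullback}.

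Given $w\in T_{q_*}\cN$, write $w=g'(p_*)\,z-u$ with $u\in K$.
Every $\mu\in\Lambda(p_*)$ satisfies
\[
\mu\,w=-f'(p_*)\,z-\mu\,u\ \ge\ -f'(p_*)\,z ,
\]
and the last expression does not involve $\mu$.
Letting $w$ run through a basis and its negative shows that the closed set $\Lambda(p_*)$ is bounded.
Under \eqref{eq:LICQ} we can take $u\in K\cap(-K)$.
Then $\mu\,u=0$, so the inequality is an equality and determines $\mu$.
\end{proof}

\section{Lagrangian Functions and the Critical Cone}\label{sec:lagrangian}

We recall the usual definition of the Hessian at a stationary point.
Let $\sigma$ be a real $C^2$-function near a point $p$ of a manifold, with $\sigma'(p)=0$.
For any chart $\varphi$ about $p$ and any $C^2$-curve $\gamma$ with $\gamma(0)=p$ and $\gamma'(0)=v$, the chain rule gives
\begin{equation}\label{eq:hessian}
(\sigma\circ\gamma)''(0)=(\sigma\circ\varphi^{-1})''(\varphi(p))\,[\varphi'(p)v,\varphi'(p)v].
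\end{equation}
The left side does not involve the chart, and the right side involves the curve only through $v$.
Their common value is denoted by $\sigma''(p)[v,v]$.

Following \cite[\S6 and \S7]{BHOS}, we associate with an adapted linearizing map $S$ the \emph{Lagrangian}
\[
L_S(p,\mu)=f(p)+\mu\,S(g(p)),
\]
and we define the \emph{critical cone} as
\[
\crit=\{v\in T_{p_*}\cM : g'(p_*)\,v\in K,\ f'(p_*)\,v=0\}.
\]
For $\mu\in\Lambda(p_*)$, the function $L_S(\cdot,\mu)$ is stationary at $p_*$.
Taking $\gamma(t)=R(tv)$ in \eqref{eq:hessian} shows that
\begin{equation}\label{eq:Lpull}
L_S''(p_*,\mu)[v,v]=(\ff+\mu\,\bg)''(0)[v,v]
\qquad\text{for all } v\in T_{p_*}\cM ,
\end{equation}
where the pull-backs are formed with $S$ and an arbitrary retraction $R$.

\section{Second-Order Optimality Conditions}\label{sec:second}

We begin with the necessary condition (iii), for a fixed but arbitrary $S$.

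\begin{theorem}\label{thm:necessary}
Let $p_*$ be a local minimizer of \eqref{eq:P} that satisfies \eqref{eq:ZKRCQ}, and let $S$ be an adapted linearizing map.
Then for every $v\in\crit$ there is $\mu\in\Lambda(p_*)$ with
\[
L_S''(p_*,\mu)[v,v]\ge0 .
\]
Under \eqref{eq:LICQ}, the unique multiplier satisfies this inequality for all $v\in\crit$.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:main}, read through \eqref{eq:pullback} and \eqref{eq:Lpull}.
The second follows from the uniqueness in Theorem~\ref{thm:KKT}.
\end{proof}

Since $S$ was arbitrary, the theorem implies the invariance statement (ii).
No constraint qualification is assumed for \eqref{eq:P} here.

\begin{proposition}\label{prop:invariance}
Let $\mu\in\Lambda(p_*)$, and let $S_1$ and $S_2$ be adapted linearizing maps.
Then
\[
L_{S_1}''(p_*,\mu)[v,v]=L_{S_2}''(p_*,\mu)[v,v]
\qquad\text{for all } v\in\crit .
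\]
This common value, written $L''(p_*,\mu)[v,v]$, equals $(\ff+\mu\,\bg)''(0)[v,v]$ for every pull-back.
\end{proposition}

\begin{proof}
Let $v\in\crit$ and $w=g'(p_*)\,v$, so that $w\in K$ and $\mu\,w=-f'(p_*)\,v=0$.
On the domain of $S_2$, consider the problem
\[
\text{Minimize}\quad -\mu\,S_2(q)\quad\text{subject to}\quad q\in\cK .
\]
It has the form \eqref{eq:P}, with the inclusion into $\cN$ as its constraint map, so it satisfies \eqref{eq:LICQ}.
The point $q_*$ is a minimizer, by \eqref{eq:adapted} and $\mu\in K^\circ$.
The only multiplier there is $\mu$, and $w$ is a critical direction.
The Lagrangian formed with $S_1$ is $h=\mu\,S_1-\mu\,S_2$.
Theorem~\ref{thm:necessary} therefore gives $h''(q_*)[w,w]\ge0$.
Exchanging $S_1$ and $S_2$ replaces $h$ by $-h$, so $h''(q_*)[w,w]=0$.

Now $L_{S_1}(\cdot,\mu)-L_{S_2}(\cdot,\mu)=h\circ g$.
If $\gamma$ is a $C^2$-curve through $p_*$ with velocity $v$, then $g\circ\gamma$ passes through $q_*$ with velocity $w$.
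Hence the two Hessians differ at $v$ by $(h\circ g\circ\gamma)''(0)=h''(q_*)[w,w]=0$.
The last assertion is \eqref{eq:Lpull}.
\end{proof}

\begin{remark}\label{rem:injective}
The injectivity convention in \cite{BHOS} cannot simply be dropped, because the set identity $S(\cU\cap\cK)=S(\cU)\cap K$ alone does not imply invariance.
Take $\cM=\cN=\R^2$, $g=\id$, $f(p)=-p_1$, $\cK=\{q : q_1\le0\}$ and $p_*=0$, so that $\mu=(1,0)$.
Define $S(q)=(q_1-q_2^2,\,q_2)$ on $Q=(-1,1)^2$ and $S(q)=(-2(q_1+5)^2,\,q_2)$ on $Q-(5,0)$, and let $\cU$ be the union of these squares.
Both sides of the set identity equal $(-2,0]\times(-1,1)$.
Yet $L_S(p,\mu)=-p_2^2$ near $0$, whereas $L_{\id}(p,\mu)=0$, and the direction $(0,1)$ is critical.
\end{remark}

We finish with the sufficient condition, proved in the classical way (cf.\ \cite[Thm.~12.6]{NW}).
Statement (iv) is the case in which one multiplier serves for all directions.

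\begin{theorem}\label{thm:sufficient}
Let $p_*$ be a KKT point.
Suppose that for every $v\in\crit\setminus\{0\}$ there is $\mu\in\Lambda(p_*)$ with $L''(p_*,\mu)[v,v]>0$.
Then $f(p)>f(p_*)$ for all feasible $p\ne p_*$ near $p_*$.
\end{theorem}

\begin{proof}
Pull back with a retraction that comes from a chart, and is thus a homeomorphism onto a neighborhood of $p_*$.
If the claim fails, there are non-zero $x_j\to0$ with $\bg(x_j)\in K$ and $\ff(x_j)-\ff(0)\le0$.
We may assume that $x_j/|x_j|$ converges to a unit vector $v$.
Dividing the two relations by $|x_j|$ gives $g'(p_*)\,v\in K$ and $f'(p_*)\,v\le0$ in the limit.
Any $\mu\in\Lambda(p_*)$ shows that also $f'(p_*)\,v=-\mu\,g'(p_*)\,v\ge0$, so $v\in\crit$.

Let $\mu$ now be the multiplier that the hypothesis assigns to $v$.
The function $\sigma=\ff+\mu\,\bg$ satisfies $\sigma'(0)=0$ and $\sigma(x_j)\le\ff(x_j)\le\sigma(0)$.
By Taylor's formula and \eqref{eq:Lpull},
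\[
L''(p_*,\mu)[v,v]=\lim_{j\to\infty}\frac{2\,(\sigma(x_j)-\sigma(0))}{|x_j|^2}\le0 ,
\]
a contradiction.
\end{proof}

\section{Conclusion and Outlook}

The multiplier rule, the necessary condition on the whole critical cone and the invariance of the Hessian all follow from minimizing the one function $\Phi_t$.
In comparison with the quadratic penalty proof, the estimate \eqref{eq:estimate} replaces the convergence argument, and minimizing over $c$ as well as $x$ replaces the calculus of projections.
Step 3 replaces the construction of feasible arcs, and the exchange of $S_1$ and $S_2$ replaces the analysis of faces.

Polyhedrality was never used.
All results therefore hold whenever some $C^2$-chart sends $q_*$ to $0$ and identifies $\cK$ locally with a closed convex cone.
Finite dimension, by contrast, is used to obtain minimizers and convergent subsequences, so Banach manifolds would require additional arguments.

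\end{document}
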